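\documentclass[letterpaper,12pt]{article}
\usepackage{amsfonts,amsmath,amsthm,natbib,algorithm}
\usepackage[margin=1in]{geometry}

\newtheorem{assumption}{Assumption}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\theoremstyle{remark}
\newtheorem*{remark}{{\bf Remark}}
\newtheorem{example}{Example}

\newcommand{\x}{\mathbf{x}}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\bv}{\mathbf{v}}
\newcommand{\bb}{\mathbf{b}}
\newcommand{\bbeta}{\boldsymbol{\beta}}
\newcommand{\hb}{\hat{\boldsymbol{\beta}}}
\newcommand{\tb}{\tilde{\boldsymbol{\beta}}}
\newcommand{\cb}{\breve{\boldsymbol{\beta}}}
\newcommand{\bet}{\boldsymbol{\eta}}
\newcommand{\bxi}{\boldsymbol{\xi}}
\newcommand{\Sig}{\boldsymbol{\Sigma}}
\newcommand{\bA}{\mathbf{A}}
\newcommand{\bG}{\mathbf{G}}
\newcommand{\bH}{\mathbf{H}}
\newcommand{\bI}{\mathbf{I}}
\newcommand{\bM}{\mathbf{M}}
\newcommand{\bS}{\mathbf{S}}
\newcommand{\bV}{\mathbf{V}}
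\newcommand{\Fn}{\mathcal{F}_n}
\newcommand{\E}{\mathrm{E}}
\allowdisplaybreaks

\begin{document}
\title{A Short Proof of Asymptotic Normality for\\ Subsampled Logistic Regression}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Optimal subsampling for logistic regression rests on a theorem of Wang, Zhu
and Ma: given the full data, the weighted subsample estimator is
asymptotically normal around the full data maximum likelihood estimator.
The usual proofs of such results confine the estimator to a small
neighborhood and expand the likelihood there. We give a proof in which no
neighborhood is chosen. The likelihood equation and the Cauchy--Schwarz
inequality show that the linearization error is a small multiple of the
estimation error, wherever the estimator lies. This inequality gives
existence, the rate of convergence and the linear expansion together, and
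Lyapunov's central limit theorem finishes the proof. No assumption is added,
and one of the original three turns out to be unnecessary for normality. The
same inequality proves the theorems on the two-step algorithm.
\end{abstract}

\section{Introduction}\label{sec:intro}

When a data set is too large for repeated passes, one can fit a model to a
random subsample and weight each selected point by the inverse of its
selection probability. \cite{WZM}, henceforth WZM, found the limiting
distribution of this estimator for logistic regression and used it to choose
the probabilities. Their theorem asks only for moment conditions. Two
examples show what a proof at that level of generality has to handle.

\begin{example}\label{ex:1}{\it Unbounded weights}.
The optimal probabilities $\pi_i$ are small at covariates near the origin.
With $n$ standard normal covariate vectors, the largest weight
$\max_i(n\pi_i)^{-1}$ tends to infinity. Assuming bounded weights would
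therefore exclude the intended application.
\end{example}

\begin{example}\label{ex:2}{\it Large covariates}.
With the same covariates, give probability $1/2$ to the one of largest norm
and spread the rest evenly. The theorem applies, yet a subsample of size $r$
will almost certainly contain a covariate of norm about $(2\log n)^{1/2}$. If
$r=o(\log n)$, moving the parameter by $r^{-1/2}$ can change that point's
linear predictor by an unbounded amount.
\end{example}

The model for responses $y_i\in\{0,1\}$ and covariates $\x_i\in\mathbb{R}^d$ is
\[
  P(y_i=1|\x_i)=p_i(\bbeta)=p(\x_i^T\bbeta),\qquad
  p(t)=\frac{e^t}{1+e^t},\qquad i=1,\dots,n.
\]
The target of approximation is the full data maximum likelihood estimator
(MLE) $\hb$, which satisfies
\begin{equation}\label{eq:full}
  \sum_{i=1}^n e_i\x_i=\mathbf{0},\qquad\text{where } e_i=y_i-p_i(\hb).
\end{equation}

There are three established ways to linearize an estimator of this kind. WZM
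first prove convergence of the subsample log-likelihood and deduce
consistency from a general theorem on a compact parameter space. They then
control a Taylor remainder through third derivatives. \cite{WZW} also go
through consistency, for general concave criteria but with bounded weights,
which rules out Example~\ref{ex:1}. The second way, and the shortest we know
of, is convex localization. One approximates the criterion by a quadratic,
uniformly on a small ball, and uses concavity to trap the maximizer in that
ball; see \cite{FK}, \cite{HP} and \cite{CLM}, and \cite{WM} for a use in
subsampling. The third way applies a fixed point theorem on a ball
\citep{K18}. The logistic regression bound in that paper requires all linear
predictors to move only a little, which rules out Example~\ref{ex:2}.

The work closest to ours is the self-concordant analysis of \cite{B10,B14}.
For covariates of bounded norm, Lemma~14 of \cite{B14} bounds the Taylor
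remainder of the gradient by that of the loss, and Lemma~9 there turns a small
gradient into a small error. Our starting point,
\begin{equation}\label{eq:scalar}
  |p(t+s)-p(t)-p'(t)s|\le s\{p(t+s)-p(t)\}
  \qquad\text{for all } s,t\in\mathbb{R},
\end{equation}
is a scalar form of Bach's idea. The step we have not found in earlier work is
to combine it with the likelihood equation and the Cauchy--Schwarz inequality,
so that an average third moment takes the place of the bound on the covariates.

This paper simplifies the theory in two respects.
\begin{enumerate}
\item {\it Linearization without localization}. Let $\bS$ and $\bH$ be the
  subsample score and information at $\hb$, and let $T$ be the weighted third
  moment of the selected covariates. We show that the subsample estimator
  $\tb$, whenever it exists, satisfies
  \begin{equation}\label{eq:idea}
    \|\bH(\tb-\hb)-\bS\|\le(T\|\bS\|)^{1/2}\,\|\tb-\hb\|.
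  \end{equation}
  Taylor's theorem gives $T\|\tb-\hb\|^2$ on the right, which is of no use
  until $\tb$ is known to be near $\hb$. The bound \eqref{eq:idea} is linear
  in the error and its coefficient tends to zero, so it can be absorbed at
  once. We need no consistency theorem, uniform approximation, convexity or
  argmin lemma, fixed point theorem, or third derivative of the likelihood.
\item {\it One argument for both algorithms}. Inequality \eqref{eq:idea} is
  deterministic and allows arbitrary positive weights. For the two-step
  algorithm it is therefore enough to check moments and identify the variance.
  The expansion does not have to be derived again.
\end{enumerate}

Section~\ref{sec:general} states the main theorem and the accompanying rate.
Section~\ref{sec:optimal} recalls the optimal probabilities, and
Section~\ref{sec:two} treats the two-step algorithm. Section~\ref{sec:disc}
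discusses the scope of the method. Complete proofs follow in the Supplementary
Material, where the main theorem occupies Sections~\ref{pf:1} and~\ref{pf:2}.
The algorithms and theorems are those of WZM, with their numbering, apart from
the small improvements that we point out.

\section{The General Subsampling Estimator and its Limit Theory}
\label{sec:general}

Let $\Fn$ denote the full data. The probabilities $\pi_1,\dots,\pi_n$ in
Algorithm~\ref{alg:1} may be any functions of $\Fn$ that sum to one and are
positive whenever $\x_i\ne\mathbf{0}$. Points with $\x_i=\mathbf{0}$ do not
affect any estimator, and we omit them from sums involving division by $\pi_i$
or $\|\x_i\|$.

\begin{algorithm}[ht]
\caption{General subsampling (WZM)}\label{alg:1}
\begin{itemize}
\item {\bf Sampling:} Make $r$ independent draws from the data, choosing point
  $i$ with probability $\pi_i$. Record the $j$th draw as
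  $(\x_j^*,y_j^*,\pi_j^*)$.
\item {\bf Estimation:} Return the maximizer $\tb$ of
  \[
    \ell^*(\bbeta)=\frac1r\sum_{j=1}^r\frac{1}{\pi_j^*}
    \big\{y_j^*\bbeta^T\x_j^*-\log(1+e^{\bbeta^T\x_j^*})\big\}.
  \]
  If there is no unique maximizer, return $\mathbf{0}$.
\end{itemize}
\end{algorithm}

We maximize over $\mathbb{R}^d$. WZM work in a compact parameter space and take
the estimators to solve their likelihood equations. Since such a solution is a
global maximizer, the estimators are the same.

The dimension $d$ is fixed, and $n$ and $r$ tend to infinity with no relation
between them. We write $\|\cdot\|$ for the Euclidean and spectral norms, and
order symmetric matrices in the Loewner sense. The symbols $O_P$ and $o_P$
refer to the joint law of the data and the subsample. Put
$w_i=p_i(\hb)\{1-p_i(\hb)\}$.

\begin{assumption}\label{a:1}
  The matrix $\bM_X=n^{-1}\sum_{i=1}^nw_i\x_i\x_i^T$ has a positive definite
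  limit in probability, and $n^{-1}\sum_{i=1}^n\|\x_i\|^3=O_P(1)$.
\end{assumption}
\begin{assumption}\label{a:2}
  For $k=2$ and $k=4$, $n^{-2}\sum_{i=1}^n\|\x_i\|^k/\pi_i=O_P(1)$.
\end{assumption}

We use these assumptions only through the fact that
\begin{equation}\label{eq:K}
  K=\max\bigg\{1,\ \|\bM_X^{-1}\|,\ \frac1n\sum_{i=1}^n\|\x_i\|^3,\
  \frac1{n^2}\sum_{i=1}^n\frac{\|\x_i\|^2}{\pi_i},\
  \frac1{n^2}\sum_{i=1}^n\frac{\|\x_i\|^4}{\pi_i}\bigg\}=O_P(1).
\end{equation}
Here $K=\infty$ if $\hb$ or $\bM_X^{-1}$ does not exist, an event whose
probability tends to zero.

\begin{theorem}\label{thm:1}
  Under Assumptions~\ref{a:1} and~\ref{a:2}, $\ell^*$ has a unique maximizer
  with probability tending to one, and $\tb-\hb=O_P(r^{-1/2})$. Moreover, on
  $\{K<\infty\}$, for all $r\ge1$ and $t>0$,
  \begin{equation}\label{eq:tail}
    P\big(\|\tb-\hb\|\ge tr^{-1/2}\,\big|\,\Fn\big)
    \le4K^2r^{-1/4}+4K^3t^{-2}.
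  \end{equation}
\end{theorem}

For $\epsilon>0$, the right side is below $\epsilon$ when
$t=\Delta_\epsilon=(8K^3/\epsilon)^{1/2}$ and
$r>r_\epsilon=(8K^2/\epsilon)^4$. This is the form in which WZM state the
result.

The main theorem needs a Lyapunov condition.

\begin{assumption}\label{a:3}
  For some $\delta>0$,
  $n^{-2-\delta}\sum_{i=1}^n\|\x_i\|^{2+\delta}/\pi_i^{1+\delta}=O_P(1)$.
\end{assumption}

As usual, $\mathbf{Z}\to N(\mathbf{0},\bI)$ {\it given $\Fn$, in probability}
means that $\E\{f(\mathbf{Z})|\Fn\}$ converges in probability to the
$N(\mathbf{0},\bI)$ mean of $f$, for each bounded Lipschitz function $f$.

\begin{theorem}\label{thm:2}
  Under Assumptions~\ref{a:1}--\ref{a:3}, let
  \begin{equation}\label{eq:V}
    \bV=\bM_X^{-1}\bV_c\bM_X^{-1},\qquad
    \bV_c=\frac1{rn^2}\sum_{i=1}^n\frac{e_i^2\x_i\x_i^T}{\pi_i}.
  \end{equation}
  Then $\bV=O_P(r^{-1})$, $\bV$ is invertible with probability tending to one,
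  and
  \[
    \bV^{-1/2}(\tb-\hb)\longrightarrow N(\mathbf{0},\bI)
    \quad\text{given $\Fn$, in probability.}
  \]
\end{theorem}

\begin{remark}
  Multiplying a remainder by $\bV^{-1/2}$ calls for a lower bound on $r\bV_c$.
  WZM leave this bound implicit. We derive it from the stated assumptions in
  \eqref{eq:lower}. We also show, after the proof, that Theorem~\ref{thm:2}
  remains true without Assumption~\ref{a:2}.
\end{remark}

\section{Optimal Subsampling Probabilities}\label{sec:optimal}

Formula \eqref{eq:V} leads to two rules for choosing the probabilities. We
recall them because the second is needed in the next section. Their proof is
already as short as one could wish, and we leave it unchanged.

\begin{theorem}\label{thm:3}
  The trace of $\bV$ is smallest for $\pi_i\propto|e_i|\,\|\bM_X^{-1}\x_i\|$.
\end{theorem}

\begin{theorem}\label{thm:4}
  The trace of $\bV_c$ is smallest for $\pi_i=\pi_i(\hb)$, where
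  \begin{equation}\label{eq:pi}
    \pi_i(\bb)=\frac{|y_i-p_i(\bb)|\,\|\x_i\|}{n\Psi(\bb)},\qquad
    \Psi(\bb)=\frac1n\sum_{j=1}^n|y_j-p_j(\bb)|\,\|\x_j\|.
  \end{equation}
\end{theorem}

\section{The Two-Step Estimator}\label{sec:two}

In practice $\hb$ is unavailable, so \eqref{eq:pi} is evaluated at a pilot
estimate. In this section we keep the convention of WZM that $\hb$ and the
pilot estimate lie in a fixed compact set $\Theta$. To make the procedure always
well defined, a pilot estimate outside $\Theta$ is moved to a nearest point of
$\Theta$. This at most doubles its distance from $\hb$.

\begin{algorithm}[ht]
\caption{Two-step subsampling (WZM)}\label{alg:2}
\begin{itemize}
\item {\bf Step 1:} Compute a pilot estimate $\tb_0$ from $r_0$ draws by
  Algorithm~\ref{alg:1}. Use either $\pi_i=1/n$ or the case-control
  probabilities, which spread mass $1/2$ evenly over each response class.
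\item {\bf Step 2:} Make $r$ further draws with probabilities $\pi_i(\tb_0)$.
  Let $\cb$ maximize the weighted log-likelihood of all $r_0+r$ draws, each
  weighted by the inverse of the probability with which it was drawn.
\end{itemize}
\end{algorithm}

\begin{assumption}\label{a:4}
  The $\x_i$ are independent copies of a vector $\x$ for which $\E(\x\x^T)$ is
  positive definite and $\E e^{\mathbf{a}^T\x}$ is finite for every
  $\mathbf{a}\in\mathbb{R}^d$.
\end{assumption}

\begin{theorem}\label{thm:5}
  Under Assumption~\ref{a:4}, there is a function $K=O_P(1)$ of $\Fn$, not
  depending on $r_0$ or $r$, such that the conclusions of Theorem~\ref{thm:1}
  hold for $\cb$ with $r_0+r$ in place of $r$. In particular, with probability
  tending to one,
  $P(\|\cb-\hb\|\ge r^{-1/2}\Delta_\epsilon|\Fn)<\epsilon$ for all
  $\epsilon>0$ and $r>r_\epsilon$.
\end{theorem}

When the pilot sample grows but remains a vanishing part of the total, the
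estimator attains the variance of Theorem~\ref{thm:4}.

\begin{theorem}\label{thm:6}
  Let Assumption~\ref{a:4} hold, and let $n,r_0,r\to\infty$ with $r_0/r\to0$.
  Then
  \[
    \bV^{-1/2}(\cb-\hb)\longrightarrow N(\mathbf{0},\bI)
    \quad\text{given $\Fn$ and $\tb_0$, in probability,}
  \]
  where $\bV=\bM_X^{-1}\bV_c\bM_X^{-1}$ and
  \[
    \bV_c=\frac1{rn^2}\bigg(\sum_{i=1}^n|e_i|\,\|\x_i\|\bigg)
    \bigg(\sum_{i=1}^n\frac{|e_i|\,\x_i\x_i^T}{\|\x_i\|}\bigg).
  \]
\end{theorem}

\begin{remark}
  WZM require $r_0/r^{1/2}\to0$ in both theorems, so their statements are
  included. Larger pilot samples have been studied in related settings
  \citep{AYZW,WX}, and we claim no priority for allowing them.
\end{remark}

\section{Discussion}\label{sec:disc}

Our proof shares two ingredients with the earlier ones: moment bounds for a
few subsample averages, and a central limit theorem for the score. Everything
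that connects them is contained in Lemma~\ref{lem:1}, which uses the mean value
theorem in one variable and the Cauchy--Schwarz inequality. The method has two
limitations.
\begin{enumerate}
\item It relies on $p$ being increasing and bounded, with $p'$ a Lipschitz
  function of $p$. The method of \cite{HP} is more general, and covers Poisson
  regression and nonsmooth losses, to which our lemma does not apply.
\item It bounds the remainder in the linear expansion by $O_P(r^{-3/4})$. This
  is enough for all the theorems above. The order $O_P(r^{-1})$ takes a second
  use of \eqref{eq:scalar}, with its right side bounded by $s^2/4$, after
  Theorem~\ref{thm:1} is known.
\end{enumerate}

\clearpage
\begin{center}
  {\Large Supplementary Material}
\end{center}
\setcounter{equation}{0}
\setcounter{section}{0}
\renewcommand{\theequation}{S.\arabic{equation}}
\renewcommand{\thesection}{S.\arabic{section}}

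\section{Proofs}

We write $\E^*$ for expectation given $\Fn$ and work on $\{K<\infty\}$. Two
elementary facts are used without comment. If $Y\ge0$ and $\E^*Y=O_P(c_n)$, then
$Y=O_P(c_n)$, by Markov's inequality. Adding an $o_P(1)$ term to $\mathbf{Z}$
does not affect its conditional limit, because for bounded Lipschitz $f$ the
change in $f(\mathbf{Z})$ tends to zero in mean.

\subsection{Proof of Theorem~\ref{thm:1}}\label{pf:1}

The following deterministic lemma serves for all four limit theorems.

\begin{lemma}\label{lem:1}
  Take finitely many points $(\x_j,y_j)$ with weights $a_j>0$, and let
  \[
    L(\bbeta)=\sum_ja_j\big\{y_j\x_j^T\bbeta-\log(1+e^{\x_j^T\bbeta})\big\}.
  \]
  For a point $\bb\in\mathbb{R}^d$, put
  \[
    \bS=\nabla L(\bb),\qquad
    \bH=\sum_ja_jp'(\x_j^T\bb)\x_j\x_j^T,\qquad
    T=\sum_ja_j\|\x_j\|^3.
  \]
  Let $\bM\ge\lambda\bI$ be symmetric with $\lambda>0$, and put
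  $\rho=\|\bH-\bM\|+(T\|\bS\|)^{1/2}$. If $\rho\le\lambda/2$, then $L$ has a
  unique maximizer $\bb+\tilde\bu$, and
  \[
    \|\tilde\bu\|\le2\|\bS\|/\lambda,\qquad
    \|\bM\tilde\bu-\bS\|\le\rho\|\tilde\bu\|.
  \]
\end{lemma}

\begin{proof}
We first check \eqref{eq:scalar}. Write $p(t+s)-p(t)=p'(\tau)s$ with $\tau$
between $t$ and $t+s$. Since $p'=p(1-p)$, the map $q\mapsto q(1-q)$ is
$1$-Lipschitz on $[0,1]$, and $p$ is increasing,
\[
  |p'(\tau)-p'(t)|\le|p(\tau)-p(t)|\le|p(t+s)-p(t)|.
\]
Multiplying by $|s|$ gives \eqref{eq:scalar}.

Now take any $\bu$ with $\bu^T\nabla L(\bb+\bu)\ge0$, and put
\[
  s_j=\x_j^T\bu,\qquad D_j=p(\x_j^T\bb+s_j)-p(\x_j^T\bb),\qquad
  \bG=\sum_ja_jD_j\x_j=\bS-\nabla L(\bb+\bu).
\]
By the choice of $\bu$, $\sum_ja_js_jD_j=\bu^T\bG\le\|\bS\|\|\bu\|$. Also
$0\le s_jD_j\le\|\x_j\|\|\bu\|$, because $|D_j|\le1$. Hence \eqref{eq:scalar}
and the Cauchy--Schwarz inequality give
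\begin{align}
  \|\bG-\bH\bu\|\le\sum_ja_js_jD_j\|\x_j\|
  &\le\Big(\sum_ja_js_jD_j\Big)^{1/2}
      \Big(\sum_ja_js_jD_j\|\x_j\|^2\Big)^{1/2}\notag\\
  &\le(T\|\bS\|)^{1/2}\|\bu\|.\label{eq:key}
\end{align}
Thus $\|\bG-\bM\bu\|\le\rho\|\bu\|$, and so
\[
  \lambda\|\bu\|^2\le\bu^T\bM\bu\le\bu^T\bG+\rho\|\bu\|^2
  \le\|\bS\|\|\bu\|+\tfrac12\lambda\|\bu\|^2.
\]
It follows that $\|\bu\|\le2\|\bS\|/\lambda$.

Beyond this distance, therefore, $L$ decreases along every ray from $\bb$, so
it attains its maximum. At a maximizer the gradient vanishes, and the bounds
above apply with $\bG=\bS$. The maximizer is unique because
$\bH\ge\lambda\bI/2$ forces the $\x_j$ to span $\mathbb{R}^d$, which makes $L$
strictly concave.
\end{proof}

To prove Theorem~\ref{thm:1}, apply the lemma to the subsample with
$a_j=(nr\pi_j^*)^{-1}$, $\bb=\hb$, $\bM=\bM_X$ and $\lambda=1/K$. Then
$L=\ell^*/n$ and
\[
  \bS=\frac1r\sum_{j=1}^r\bet_j,\qquad
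  \bet_j=\frac{\{y_j^*-p(\hb^T\x_j^*)\}\x_j^*}{n\pi_j^*}.
\]
Given $\Fn$, each of $\bS$, $\bH$ and $T$ is an average of $r$ independent,
identically distributed terms. Their means are $\mathbf{0}$ by \eqref{eq:full},
$\bM_X$, and $n^{-1}\sum_i\|\x_i\|^3$. Summing the variances of the entries and
using $|e_i|\le1$ and $w_i\le1$, we get
\begin{equation}\label{eq:moments}
  \E^*\|\bS\|^2\le K/r,\qquad \E^*\|\bH-\bM_X\|^2\le K/r,\qquad \E^*T\le K.
\end{equation}
Consequently
\begin{equation}\label{eq:rho}
  \E^*\rho\le(K/r)^{1/2}+(\E^*T\cdot\E^*\|\bS\|)^{1/2}\le2Kr^{-1/4}.
\end{equation}
By Markov's inequality, the hypothesis $\rho\le1/(2K)$ fails with conditional
probability at most $4K^2r^{-1/4}$. When it holds, the maximizer exists, is
unique, and satisfies $\|\tb-\hb\|\le2K\|\bS\|$. Finally,
$P(2K\|\bS\|\ge tr^{-1/2}|\Fn)\le4K^3t^{-2}$. This proves \eqref{eq:tail}, and
the other assertions follow because $K=O_P(1)$. \qed

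\subsection{Proof of Theorem~\ref{thm:2}}\label{pf:2}

With probability tending to one, Lemma~\ref{lem:1} gives
$\|\bM_X(\tb-\hb)-\bS\|\le2K\rho\|\bS\|$. By \eqref{eq:moments} and
\eqref{eq:rho},
\begin{equation}\label{eq:linear}
  \bM_X(\tb-\hb)=\bS+O_P(r^{-3/4}).
\end{equation}

Let $\Sig=r\bV_c=\E^*(\bet_1\bet_1^T)$. Then $\|\Sig\|\le K$, so
$\|\bV\|\le K^3/r$. For a lower bound, note that
$w_i=|e_i|(1-|e_i|)\le|e_i|$. For a unit vector $\bv$, the Cauchy--Schwarz
inequality gives
\begin{align}
  K^{-2}\le(\bv^T\bM_X\bv)^2
  &\le\bigg(\frac1n\sum_{i=1}^nw_i|\bv^T\x_i|^3\bigg)
      \bigg(\frac1n\sum_{i=1}^nw_i|\bv^T\x_i|\bigg)\notag\\
  &\le K\,\E^*|\bv^T\bet_1|\le K(\bv^T\Sig\bv)^{1/2}.\label{eq:lower}
\end{align}
Hence $\Sig\ge K^{-6}\bI$ and $\bV$ is invertible. The matrix
$\bA=(r\bV)^{-1/2}\bM_X^{-1}$ satisfies $\bA\Sig\bA^T=\bI$, so $\|\bA\|\le K^3$.
Multiplying \eqref{eq:linear} by $r^{1/2}\bA$ yields
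\begin{equation}\label{eq:standard}
  \bV^{-1/2}(\tb-\hb)=r^{-1/2}\sum_{j=1}^r\bA\bet_j+O_P(r^{-1/4}).
\end{equation}

We use Lyapunov's theorem in the following form
\citep[a case of Proposition~2.27 of][]{vdV}. Suppose that each row
$\bxi_1,\dots,\bxi_r$ of a triangular array consists of independent,
identically distributed vectors with mean zero and covariance $\bI$. If
$r^{-\delta/2}\E\|\bxi_1\|^{2+\delta}\to0$ for some $\delta>0$, then
$r^{-1/2}\sum_j\bxi_j\to N(\mathbf{0},\bI)$ in distribution.

Given $\Fn$, the vectors $\bA\bet_j$ form such a row, and by
Assumption~\ref{a:3},
\[
  r^{-\delta/2}\E^*\|\bA\bet_1\|^{2+\delta}
  \le\frac{K^{3(2+\delta)}}{r^{\delta/2}}\,\frac1{n^{2+\delta}}
  \sum_{i=1}^n\frac{\|\x_i\|^{2+\delta}}{\pi_i^{1+\delta}}=o_P(1).
\]
Every subsequence has a further subsequence on which this bound tends to zero
almost surely. There Lyapunov's theorem applies for almost every realization of
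the data. So the sum in \eqref{eq:standard} tends to $N(\mathbf{0},\bI)$ given
$\Fn$, in probability, and the theorem follows. \qed

\begin{remark}
  Assumption~\ref{a:2} can be removed from Theorem~\ref{thm:2}. Its case $k=2$
  follows from Assumption~\ref{a:3} by Jensen's inequality, since the two sums
  are conditional moments of $\|\x_1^*\|/(n\pi_1^*)$ of orders $2$ and
  $2+\delta$. The case $k=4$ was used only to bound $\bH-\bM_X$. Delete the last
  entry in \eqref{eq:K}, and split $\bH$ and $\bM_X$ according to whether the
  covariate norm exceeds $c$. The variance of the lower part and the mean of
  the upper part give $\E^*\|\bH-\bM_X\|\le c(K/r)^{1/2}+2K/c$. With
  $c=r^{1/4}$ we obtain $\E^*\rho\le4Kr^{-1/4}$, which serves in place of
  \eqref{eq:rho}.
\end{remark}

\subsection{Proof of Theorems~\ref{thm:3} and~\ref{thm:4}}

This is the argument of WZM. Each trace equals $(rn^2)^{-1}\sum_ic_i^2/\pi_i$,
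with $c_i=|e_i|\|\bM_X^{-1}\x_i\|$ or $c_i=|e_i|\|\x_i\|$. By the
Cauchy--Schwarz inequality, $\sum_ic_i^2/\pi_i\ge(\sum_ic_i)^2$, with equality
for $\pi_i\propto c_i$. \qed

\subsection{Proof of Theorem~\ref{thm:5}}\label{pf:5}

We show that a single $K$ works for both steps. Let
$R=\max_{\bb\in\Theta}\|\bb\|$. Assumption~\ref{a:4} implies that
$\E e^{c\|\x\|}<\infty$ for all $c>0$, because
$e^{c\|\x\|}\le\sum_{\mathbf{a}\in\{-c,c\}^d}e^{\mathbf{a}^T\x}$. Therefore
\[
  \mu_k=\frac1n\sum_{i=1}^n\|\x_i\|^ke^{2R\|\x_i\|}=O_P(1),\qquad k=1,2,3,4.
\]
Since $w_i\ge e^{-R\|\x_i\|}/4$, keeping only the terms with $\|\x_i\|\le c$
gives
\[
  \bM_X\ge\frac{e^{-Rc}}4\bigg(\frac1n\sum_{i=1}^n\x_i\x_i^T
  -\frac1{cn}\sum_{i=1}^n\|\x_i\|^3\,\bI\bigg).
\]
For a large constant $c$, the right side has a positive definite limit by the
law of large numbers. Thus $\|\bM_X^{-1}\|=O_P(1)$.

In Step~1 we have $n\pi_i\ge1/2$, so the sums in Assumption~\ref{a:2} are at
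most $2\mu_k$. In Step~2, for every $\|\bb\|\le R$,
\begin{equation}\label{eq:ratio}
  \frac{\|\x_i\|}{n\pi_i(\bb)}
  =\Psi(\bb)\big\{1+e^{(2y_i-1)\x_i^T\bb}\big\}\le2\mu_1e^{R\|\x_i\|}.
\end{equation}
So the sums in Assumption~\ref{a:2} are at most $2\mu_1\mu_{k-1}$, and the sum
in Assumption~\ref{a:3} with $\delta=1$ is at most $4\mu_1^3$. Hence a function
$K=O_P(1)$ of $\Fn$ bounds the maximum in \eqref{eq:K} for Step~1 and for all
the probabilities $\pi_i(\bb)$ with $\|\bb\|\le R$.

Apply Lemma~\ref{lem:1} to the pooled sample, with
$a_j=\{n(r_0+r)\pi_j^*\}^{-1}$ and the same $\bb$, $\bM$ and $\lambda=1/K$ as
before. Given $\Fn$ and the first subsample, the Step~2 terms of $\bS$ and of
$\bH-\bM_X$ have mean zero. They are therefore uncorrelated with the Step~1
terms given $\Fn$. The mean of $T$ is unchanged. Thus \eqref{eq:moments} holds
with $r_0+r$ in place of $r$, and the rest of the proof of Theorem~\ref{thm:1}
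uses nothing else. \qed

\subsection{Proof of Theorem~\ref{thm:6}}\label{pf:6}

The pooled moment bounds also give \eqref{eq:linear} for $\cb$. Let $\bS_0$ and
$\bS_1$ be the averages of the $\bet_j$ over Steps~1 and~2. They are
$O_P(r_0^{-1/2})$ and $O_P(r^{-1/2})$, respectively. Since $r_0/r\to0$,
\[
  \bM_X(\cb-\hb)=\bS_1+\frac{r_0}{r_0+r}(\bS_0-\bS_1)+O_P(r^{-3/4})
  =\bS_1+o_P(r^{-1/2}).
\]
Let $\Sig(\bb)$ and $\bV(\bb)$ be the matrices $\Sig$ and $\bV$ of
Section~\ref{pf:2} for the probabilities $\pi_i(\bb)$. The matrix in the theorem
is $\bV(\hb)$. Given $\Fn$ and $\tb_0$, the Step~2 draws are independent and
identically distributed, and we have checked Assumption~\ref{a:3} for them. The
argument following \eqref{eq:linear} therefore shows that
\begin{equation}\label{eq:pilot}
  \bV(\tb_0)^{-1/2}(\cb-\hb)\longrightarrow N(\mathbf{0},\bI)
  \quad\text{given $\Fn$ and $\tb_0$, in probability.}
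\end{equation}

It remains to replace $\tb_0$ by $\hb$ in the variance. By \eqref{eq:ratio},
\[
  \Sig(\bb)=\Psi(\bb)\cdot\frac1n\sum_{i=1}^n
  e_i^2\big\{1+e^{(2y_i-1)\x_i^T\bb}\big\}\frac{\x_i\x_i^T}{\|\x_i\|}.
\]
On $\|\bb\|\le R$, each of the two factors is bounded by $2\mu_1$ and is
$\mu_2$-Lipschitz in $\bb$. Theorem~\ref{thm:1}, which needs only
\eqref{eq:K}, gives $\tb_0-\hb=o_P(1)$. Hence
$r\bV(\tb_0)-r\bV(\hb)=o_P(1)$. Both $r\bV(\hb)$ and its inverse are $O_P(1)$,
because $K^{-6}\bI\le\Sig(\hb)\le K\bI$ and $K^{-1}\bI\le\bM_X\le\mu_2\bI$.
Continuity of the matrix square root now gives
$\bV(\hb)^{-1/2}\bV(\tb_0)^{1/2}=\bI+o_P(1)$. Multiplying \eqref{eq:pilot} by
this matrix completes the proof. \qed

\subsection{Nonrandom covariates}

The proofs of Theorems~\ref{thm:1}--\ref{thm:4} never refer to the distribution
of the covariates, so they cover fixed designs. For Theorems~\ref{thm:5}
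and~\ref{thm:6} with a fixed design, WZM assume that $n^{-1}\sum_i\x_i\x_i^T$
has a positive definite limit and that
$\limsup_nn^{-1}\sum_ie^{c\|\x_i\|}<\infty$ for every $c$. These conditions give
the bounds on $\mu_k$ and $\|\bM_X^{-1}\|$ in the first paragraph of
Section~\ref{pf:5}, which is the only place where Assumption~\ref{a:4} was used.

\end{document}
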